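# Good Learners, Bad Learners & the Convexity Barrier: Exact Limits of Ensembling in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ensembles are normally built from members that each do better than chance. We determine what this rule costs for models trained with convex losses on linear or random features, in the proportional limit. For a general teacher channel, we prove that no ensemble of better-than-chance learners improves on one convex learner with a well-chosen loss. This holds for any number of members, any losses and widths, and for both score averaging and majority vote. We compute this common barrier exactly. Unless it already matches Bayes approximate message passing, it is beaten by a pair of learners, one of which is worse than chance. For a perceptron with randomly flipped labels and $n=\delta d$ samples, the bad member changes the exponent of the learning curve. The best excess error is of order $\delta^{-1/2}$ for ensembles of good learners of any size, and of order $\delta^{-3/4}$ for unrestricted ensembles of any fixed size $K\ge2$. The proofs do not assume Gaussian equivalence.

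## 1 Introduction

Averaging learners removes part of their fluctuations. Loureiro, Gerbelot, Refinetti, Sicuro and Krzakala (2022) made this quantitative for learners trained with convex losses on random features. They described the joint law of the scores in high dimension, computed the gain from ensembling, and compared score averaging with majority vote. Their examples use one loss for all members, but their framework allows each member its own.

We ask how good the *best* such ensemble is. A single convex learner is generally suboptimal when the label noise is not log-concave. An ensemble has much more freedom, since its members can differ in loss, regularisation, width and features. We find that all this freedom is worth nothing beyond the choice of one loss, as long as every member is better than chance. One member that is worse than chance changes the answer.

### 1.1 Setting

Let $\theta\in\mathbb R^d$ be a unit vector. The data are $n$ independent pairs
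$$x_i\sim\mathcal N(0,I_d),\qquad y_i=f_\star(\nu_i,\varepsilon_i),\qquad \nu_i=\theta^\top x_i,$$
where $\varepsilon_i\sim\mathcal N(0,1)$ is independent noise and $f_\star$ is any measurable function. We assume that $\mathbb E[\nu\mid y]$ is not identically zero, and let $n/d\to\delta\in(0,\infty)$.

A *learner* has score $h(x)=\hat w^\top u(x)$, where
$$\hat w=\arg\min_{w\in\mathbb R^p}\ \sum_{i=1}^n\ell\big(y_i,w^\top u(x_i)\big)+\frac\lambda2\|w\|^2,\qquad\lambda>0. \tag{1}$$
Its features are either *linear*, $u(x)=x/\sqrt d$, or *random*, $u(x)=\phi(Fx/\sqrt d)/\sqrt p$. In the second case $F\in\mathbb R^{p\times d}$ has independent $\mathcal N(0,1)$ entries, $p/d$ has a limit in $(0,\infty)$, and $\phi$ is odd and $C^2$ with $\phi',\phi''$ bounded.

On functions of $(y,z)$, primes denote derivatives in $z$. The loss is convex in $z$, with $\ell''$ bounded and Lipschitz uniformly in $y$, and with $\ell'(y,0)$ polynomially bounded in $(\nu,\varepsilon)$. None of $\ell,\lambda,\phi$ depends on $d$.

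An *ensemble* consists of $K$ learners, trained separately on the same data, and an aggregation rule $\hat f:\mathbb R^K\to\mathbb R$. Each member has its own $\ell,\lambda,\phi,p$, and the matrices $F$ are independent.

Theorem 4 below shows that, along subsequences of dimensions, the test scores $(\theta^\top x,h_1(x),\dots,h_K(x))$ converge in law to a centred Gaussian vector $(\nu,\mu)$. We call it a *limit* of the ensemble and write
$$m_k=\mathbb E[\nu\mu_k],\qquad Q_{kl}=\mathbb E[\mu_k\mu_l].$$
All errors are evaluated in such a limit. They are limits of the finite-dimensional errors whenever $\hat f$ grows at most linearly and is almost surely continuous at $\mu$. An ensemble of linear learners has exactly one limit (Appendix C).

A member is **good** if $m_k>0$ and **bad** if $m_k<0$. Thus a good member predicts $\operatorname{sign}\nu$ better than chance, and a bad one predicts it worse. Replacing $\ell(y,z)$ by $c^2\ell(y,z/c)$ multiplies the score by $c\ne0$. Weighted averages are therefore plain averages of other learners, and a negative weight on a good learner amounts to including a bad one.

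**Main contributions —**

- We compute the optimal error of ensembles of good learners under any monotone aggregation rule. A single linear learner approaches it (Theorem 1).
- When this error is above that of Bayes approximate message passing (AMP), we show that *every* bad learner with a strongly convex loss has a good partner with which it beats all ensembles of good learners (Theorem 2).
- For classification with label noise, we prove matching upper and lower bounds on the exponent of the learning curve. It is $1/2$ without bad members and $3/4$ with them, for every fixed $K\geq2$ (Theorem 3).
- We derive the lower bounds from three relations satisfied by every ensemble, which we prove directly for nonlinear random features (Theorem 4).

**Related works —** Besides Loureiro et al. (2022), exact asymptotics for combinations of different convex estimators were obtained by Zhou, Claeskens and Bradic (2020) for model averaging, and by Koriyama et al. (2024) for bagging. These works evaluate a given ensemble or tune finitely many parameters. For the square loss, Ruben et al. (2025) showed that random-feature ensembles do not beat a single optimally regularised model; see also Dern, Cunningham and Pleiss (2025). Our bounds range over all convex losses and all mixtures of them.

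Optimal losses for a single learner were studied by Bean et al. (2013), Aubin et al. (2020), and Taheri, Pedarsani and Thrampoulidis (2021). Celentano and Montanari (2022) and Compton and Schramm (2026) prove barriers for a single convex estimator. In fixed dimension, Feng, Kao, Xu and Samworth (2024) identified the best convex loss by projecting the score function onto the decreasing functions. We borrow that idea, and Theorem 1(b) adapts it to the proportional limit. Our contribution is the statements about ensembles.

Non-negative weights are a standard restriction in stacking (Breiman, 1996). In fixed-dimensional regression, weighted averages of quantile estimators were compared with a single composite loss by Koenker (1984). There all influence functions have the same argument, so a positive average of monotone ones is monotone. In high dimension each member has its own noisy argument, and this reasoning no longer applies.

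The proofs use leave-one-out expansions (El Karoui, 2018), Gaussian integration by parts (Bellec and Zhang, 2021), and AMP as a device for locating minimisers (Donoho and Montanari, 2016), with martingale iterates as in Montanari (2019). Central limit theorems for random-feature scores also underlie the universality results of Hu and Lu (2020).

## 2 Learning with an ensemble of good learners

For $q\in(0,1)$, let $\omega\sim\mathcal N(0,q)$, let $\nu-\omega\sim\mathcal N(0,1-q)$ be independent of $\omega$, and let $y$ be the label of $\nu$. In the Hilbert space of square-integrable functions of $(y,\omega)$, define
$$S_q(y,\omega)=\frac{\mathbb E[\nu\mid y,\omega]-\omega}{1-q},\qquad 
\mathcal C_q=\big\{f:\ f\text{ is non-increasing in }\omega,\ \ \mathbb E[\nu f]\ge0\big\}.$$
In the notation of Loureiro et al. (2022), $S_q=\partial_\omega\log\mathcal Z^0(y,\omega,1-q)$, where $\mathcal Z^0$ is the likelihood smoothed by a Gaussian of variance $1-q$. The two constraints defining the closed convex cone $\mathcal C_q$ reflect the convexity of the loss and the positivity of $\lambda$.

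Let $P_q$ be the projection of $S_q$ onto $\mathcal C_q$, and set
$$\Psi_{\rm cvx}(q)=\delta\|P_q\|^2,\qquad 
q_{\rm cvx}=\sup\Big\{q\in(0,1):\ \frac q{1-q}<\Psi_{\rm cvx}(q)\Big\}. \tag{2}$$

**Theorem 1 (The barrier).**

*(a) Consider any limit of any ensemble in which all members are good. For every coordinatewise non-decreasing $\hat f$,*
$$\mathbb E\big(\nu-\hat f(\mu)\big)^2\ge1-q_{\rm cvx}.$$
*If such an $\hat f$ takes values in $\{\pm1\}$, then*
$$\mathbb P\big(\hat f(\mu)\ne\operatorname{sign}\nu\big)\ge\frac1\pi\arccos\sqrt{q_{\rm cvx}}.$$

*(b) For every $q<q_{\rm cvx}$ there is a good linear learner with $m^2/Q>q$. Hence both bounds are sharp, already for $K=1$.*

Part (a) covers score averaging, medians and weighted majority votes. It has two immediate extensions.

- It holds for uniformly Lipschitz convex losses such as the hinge loss. These are uniform limits of smooth ones, and changing $\ell$ by at most $\epsilon$ changes $\hat w$ by at most $\sqrt{4n\epsilon/\lambda}$.
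- It holds for bagging with bounded, independent sample weights. The weights can be appended to the label, which leaves $S_q$ and $P_q$ unchanged.

For comparison, Bayes-AMP follows the recursion $q_{t+1}/(1-q_{t+1})=\Psi(q_t)$, where $\Psi(q)=\delta\|S_q\|^2$ (Barbier et al., 2019). Its squared correlation with the teacher tends to
$$q_{\rm amp}=\inf\{q\in(0,1):\Psi(q)\le q/(1-q)\},\qquad\inf\emptyset=1.$$
Since $\mathbb E[\nu S_q]=(1-q)\|S_q\|^2\ge0$, we have $S_q\in\mathcal C_q$ exactly when $\mathcal Z^0(y,\cdot,1-q)$ is log-concave for almost every $y$. If this holds at $q=q_{\rm cvx}<1$, then Lemma 7 gives $q_{\rm cvx}\ge q_{\rm amp}$, so a single learner already matches Bayes-AMP. Otherwise a bad learner helps.

**Theorem 2 (One bad learner breaks the barrier).** *Suppose that $q=q_{\rm cvx}<1$ and $S_q\notin\mathcal C_q$. Let $h$ be any learner with $\inf\ell''>0$ that is bad in some limit. Then there is a good linear learner $\tilde h$ such that, along a further subsequence, the limiting correlation of $(h+\tilde h)/2$ with $\nu$ is strictly larger than $\sqrt{q_{\rm cvx}}$.*

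The bad learner need not be tuned, and it may have any positive width ratio $p/d$. If it is linear, no subsequence is needed.

## 3 Applications

### 3.1 Regression with heavy tails

Let $y=\nu+\text{noise}$, where the noise has finite Fisher information $I$ and no exponential moment. Student noise is an example. Then $\Psi_{\rm cvx}\le\Psi\le\delta I$, so $q_{\rm cvx}<1$. No Gaussian smoothing of the noise density is log-concave, because log-concave densities have exponential moments.

Theorem 2 therefore applies for every $\delta$. Subtracting a multiple of ridge regression on the clipped labels from a suitable robust estimator beats every positive average of learners of the form (1).

### 3.2 Binary classification with label noise

Let $y=\operatorname{sign}\nu$, flipped independently with probability $\eta\in(0,1/2)$. The smoothed likelihood is non-constant and bounded below by $\eta$, so it is never log-concave. Write
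$$b=1-2\eta,\qquad s_0=\frac{2b^2\delta}\pi,\qquad s_1=\frac{s_0}\eta,\qquad \mathcal E(s)=\frac b\pi\arctan\frac1{\sqrt s}.$$
The *excess error* of a classifier is $\mathbb P(\hat f(\mu)\ne y)-\eta$. For the sign of a good score with signal-to-noise ratio $m^2/(Q-m^2)=s$, it equals $\mathcal E(s)$.

Let $\epsilon_{\rm good}$ be the infimum of the excess error over ensembles of good learners of all sizes, with non-decreasing $\hat f$. Let $\epsilon_K$ be the infimum over all ensembles of size $K$, with arbitrary $\hat f$. In both cases the losses may depend on $\delta$ and $\eta$.

**Theorem 3 (Learning curves).** *For every $\delta>0$ and $K\ge2$,*
$$\mathcal E(s_1)\le\epsilon_{\rm good}\le\mathcal E(s_0),\qquad 
\mathcal E\big(5K(1+s_1)^{3/2}\big)\le\epsilon_K\le\mathcal E\big(s_0^{3/2}/\sqrt2\big).$$
*The last bound is obtained by averaging the scores of two linear learners. The excess error of Bayes-AMP is at most $\mathcal E(s_0^2/2)$.*

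For fixed $\eta$ and $\delta\to\infty$, this gives the following rates. The last is the classical Bayes rate (Opper and Haussler, 1991).

| Method | Best excess error |
|---|---|
| One learner, or any number of good learners | $\Theta(\delta^{-1/2})$ |
| One good and one bad learner | $\Theta(\delta^{-3/4})$ |
| Any fixed number $K\ge2$ of learners, any aggregation | $\Theta(\delta^{-3/4})$ |
| Bayes-AMP | $O(\delta^{-1})$ |

The first bad member improves the exponent, and no fixed number of further members improves it again. Reaching the Bayes rate would require $K$ of order at least $\sqrt\delta$. We do not claim that this dependence on $K$, or the constants, are optimal. The pair used for the upper bound has large, nearly cancelling scores.

## 4 The case of a general ensemble

For a Gaussian vector $(\nu,\mu)$ and a function $G(y,\mu)$ that is Lipschitz in $\mu$, define the linear functional
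$$\mathcal D(G)=\mathbb E[\nu G]-m^\top\mathbb E[\nabla_\mu G].$$

**Theorem 4.** *Fix an ensemble. Every sequence of dimensions has a subsequence along which the law of the test scores, given the data and the features, converges in probability to a deterministic centred Gaussian law, together with its second moments. For any such limit there are functions $f_k(y,z)$, non-increasing, $C^1$ and uniformly Lipschitz in $z$, such that, writing $f_k=f_k(y,\mu_k)$,*
$$m_k=\delta\,\mathcal D(f_k), \tag{3}$$
$$c^\top(Q-mm^\top)c\ \ge\ \delta\,\mathbb E\Big(\sum_kc_kf_k\Big)^2\qquad\text{for all }c\in\mathbb R^K, \tag{4}$$
$$1+\delta\,\mathbb Ef_k'>0. \tag{5}$$
*In particular, $\delta\,\mathbb E[\nu f_k]=m_k(1+\delta\mathbb Ef_k')$ has the sign of $m_k$.*

The function $f_k$ measures the influence of one sample on the linear part of learner $k$. For identically distributed learners, (4) is an inequality counterpart of the equation $q_1=(1+\hat q_1/\hat m^2)m^2$ of Loureiro et al. (2022). We never need to solve a fixed-point system or prove that its solution is unique.

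Theorem 1(a) follows by projecting $\nu$ onto the cone generated by the scores. Each score used by this projection $\omega$ is a positive multiple of $\omega$ plus independent noise. Conditioning on $\omega$ then merges their influence functions into a single monotone function.

## References

- B. Aubin, F. Krzakala, Y. M. Lu, L. Zdeborová (2020). Generalization error in high-dimensional perceptrons: approaching Bayes error with convex optimization. *NeurIPS*.
- J. Barbier, F. Krzakala, N. Macris, L. Miolane, L. Zdeborová (2019). Optimal errors and phase transitions in high-dimensional generalized linear models. *PNAS*.
- D. Bean, P. Bickel, N. El Karoui, B. Yu (2013). Optimal M-estimation in high-dimensional regression. *PNAS*.
- P. Bellec, C.-H. Zhang (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.*
- L. Breiman (1996). Stacked regressions. *Machine Learning*.
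- M. Celentano, A. Montanari (2022). Fundamental barriers to high-dimensional regression with convex penalties. *Ann. Statist.*
- S. Chatterjee (2009). Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Relat. Fields*.
- S. Compton, T. Schramm (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.
- N. Dern, J. Cunningham, G. Pleiss (2025). Theoretical limitations of ensembles in the age of overparameterization. *ICML*.
- D. Donoho, A. Montanari (2016). High dimensional robust M-estimation: asymptotic variance via approximate message passing. *Probab. Theory Relat. Fields*.
- N. El Karoui (2018). On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators. *Probab. Theory Relat. Fields*.
- O. Feng, Y.-C. Kao, M. Xu, R. Samworth (2024). Optimal convex M-estimation via score matching. arXiv:2403.16688.
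- H. Hu, Y. M. Lu (2020). Universality laws for high-dimensional learning with random features. arXiv:2009.07669.
- R. Koenker (1984). A note on L-estimates for linear models. *Statist. Probab. Lett.*
- T. Koriyama, P. Patil, J.-H. Du, K. Tan, P. Bellec (2024). Precise asymptotics of bagging regularized M-estimators. arXiv:2409.15252.
- B. Loureiro, C. Gerbelot, M. Refinetti, G. Sicuro, F. Krzakala (2022). Fluctuations, bias, variance & ensemble of learners: exact asymptotics for convex losses in high-dimension. arXiv:2201.13383.
- A. Montanari (2019). Optimization of the Sherrington–Kirkpatrick Hamiltonian. *FOCS*.
- M. Opper, D. Haussler (1991). Calculation of the learning curve of Bayes optimal classification algorithm for learning a perceptron with noise. *COLT*.
- G. Pisier (1986). Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Springer.
- T. Robertson, F. Wright, R. Dykstra (1988). *Order Restricted Statistical Inference*. Wiley.
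- B. Ruben, W. Tong, H. Chaudhry, C. Pehlevan (2025). No free lunch from random feature ensembles. *ICML*.
- H. Taheri, R. Pedarsani, C. Thrampoulidis (2021). Fundamental limits of ridge-regularized empirical risk minimization in high dimensions. *AISTATS*.
- R. Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.
- G. Yang (2020). Tensor programs III: neural matrix laws. arXiv:2009.10685.
- J. Zhou, G. Claeskens, J. Bradic (2020). Detangling robustness in high dimensions: composite versus model-averaged estimation. arXiv:2006.07457.

## Appendix A. Proof of Theorem 4

The external results (T1)–(T6) are stated in Appendix C.

We write $Z=O_*(r)$ if, for every $t<\infty$, the $L^t$ norm of $\|Z\|$ is at most $C_tr$. Norms are Euclidean for vectors and operator norms for matrices. Such bounds multiply, by Hölder's inequality. A maximum of $O(d)$ variables that are uniformly $O_*(r)$ is $O_*(d^{1/4}r)$. Derivatives with respect to the inputs are taken with the labels held fixed.

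### A.1 Preliminary bounds

Fix one learner and write $w=\hat w$. Let $X$ and $U$ have rows $x_i$ and $u_i=u(x_i)$. Define
$$\dot u=\partial u/\partial x,\qquad J=\mathbb E_x[xu^\top]=\mathbb E_x\dot u^\top,\qquad\Omega=\mathbb E_x[uu^\top],\qquad\beta=Jw=\mathbb E_x[xh(x)],$$
$$a=-\ell'(y,Uw),\qquad\Lambda=\operatorname{diag}\ell''(y,Uw),\qquad H=\lambda I+U^\top\Lambda U.$$

The map $u$ is odd and $\sup_x\|\dot u\|=O_*(d^{-1/2})$. Hence $u(x)=O_*(1)$, and (T1) gives
$$z^\top u(x)=O_*(d^{-1/2}r)\quad\text{if $z=O_*(r)$ and $(z,F)$ is independent of $x$.} \tag{6}$$
Likewise $\Omega=O_*(d^{-1})$, and $d\|\Omega\|\le C$ with probability tending to one. Bessel's inequality gives $J^\top J\preceq\Omega$. By (T4), $U=O_*(1)$. Strong convexity gives $\lambda\|w\|\le\|U^\top\ell'(y,0)\|$, so $w$ and $a$ are $O_*(d^{1/2})$.

Differentiating $\lambda w=U^\top a$ yields
$$\mathrm dw=H^{-1}\big(\mathrm dU^\top a-U^\top\Lambda\,\mathrm dU\,w\big). \tag{7}$$
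Since $\|\mathrm dU\|_F\le O_*(d^{-1/2})(\|\mathrm dX\|_F+\|\mathrm dF\|_F)$, the Jacobian of $w$ in $(X,F)$ is $O_*(1)$.

We also have
$$\sup_x\|\nabla h\|=O_*(1),\qquad\sup_x\|\nabla^2h\|=O_*(d^{-1/4}). \tag{8}$$
Only the second bound for random features needs proof. Minimise (1) under the constraint $w_j=0$, and let $a^{(j)}$ be the corresponding vector $a$. It does not depend on the row $F_j$. At this constrained minimiser, the gradient of (1) has the single non-zero coordinate
$$-p^{-1/2}\sum_ia_i^{(j)}\phi(F_j^\top x_i/\sqrt d).$$
This is odd in $F_j$ and has gradient $O_*(1)$ in $F_j$, so it is $O_*(1)$ by (T1). Strong convexity gives $w_j=O_*(1)$. Finally, $\|\nabla^2h\|\le C\|F\|^2\|w\|_\infty/(d\sqrt p)$, which proves (8).

### A.2 Adding one sample

Let $(x,y)$ be the first sample, $u=u(x)$ and $\nu=\theta^\top x$. A subscript $\circ$ marks quantities trained without it. Put
$$T=\operatorname{tr}(JH_\circ^{-1}J^\top),\qquad V=\operatorname{tr}(\Omega H_\circ^{-1}),\qquad m_\circ=\theta^\top\beta_\circ,\qquad\Pi=I-\theta\theta^\top.$$
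Both $T$ and $V$ are non-negative and $O_*(1)$. Let $\psi(y,z;V)$ be the unique solution of $\psi=-\ell'(y,z+V\psi)$. Then
$$|\psi|\le|\ell'(y,z)|,\qquad\psi'=-\frac{\ell''}{1+V\ell''}\le0,$$
where $\ell''$ is evaluated at $(y,z+V\psi)$.

**Lemma 5.** *With $\psi$ evaluated at $z=h_\circ(x)$,*
$$\operatorname{tr}\Big(\Pi\frac{\partial\beta}{\partial x}\Big)=T\psi+O_*(d^{-1/4}),\qquad 
x^\top\Pi\frac{\partial\beta}{\partial x}\theta=m_\circ T\psi'+O_*(d^{-1/4}).$$

*Proof.* The three quantities
$$u^\top H_\circ^{-1}u-V,\qquad x^\top JH_\circ^{-1}u-T,\qquad\operatorname{tr}(JH_\circ^{-1}\dot u)-T \tag{9}$$
have mean zero and gradient $O_*(d^{-1/2})$ in $x$. For the third, this holds because the trace is constant for linear features, and otherwise equals $\sum_j\phi'(F_j^\top x/\sqrt d)\gamma_j$ with coefficients $\gamma_j=O_*(d^{-1})$ independent of $x$. By (T1), all three quantities are $O_*(d^{-1/2})$.

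Evaluate the gradient of (1) at $w_\circ+\psi H_\circ^{-1}u$. By Taylor's formula, the penalty and the other samples contribute $\psi u+U_\circ^\top r$, where by (6)
$$|r_i|\le C\psi^2(u_i^\top H_\circ^{-1}u)^2=O_*(d^{-1}).$$
The first sample contributes $-\psi u+O_*(d^{-1/2})$, by (9). Strong convexity therefore gives
$$w=w_\circ+\psi H_\circ^{-1}u+O_*(d^{-1/2}). \tag{10}$$

It follows that $a_1=\psi+O_*(d^{-1/2})$ and $\Lambda_{11}=\ell''+O_*(d^{-1/2})$, and that each other training score moves by $O_*(d^{-1/2})$. Hence, using the Sherman–Morrison formula for the second statement,
$$H=H_\circ+\ell''uu^\top+O_*(d^{-1/4}),\qquad H^{-1}u=\frac{H_\circ^{-1}u}{1+V\ell''}+O_*(d^{-1/4}). \tag{11}$$
In particular, $H^{-1}-H_\circ^{-1}$ is a bounded rank-one matrix plus $O_*(d^{-1/4})$.

By (7),
$$\frac{\partial\beta}{\partial x}=a_1JH^{-1}\dot u-\Lambda_{11}(JH^{-1}u)(w^\top\dot u).$$
The second term has rank one and norm $O_*(d^{-1/2})$. The first claim now follows from (9) and (11).

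In the second claim, the first term contributes $O_*(d^{-1/2})$. Moreover,
$$w^\top\dot u\,\theta=\theta^\top\nabla h_\circ(x)+O_*(d^{-1/2})=m_\circ+O_*(d^{-1/4})$$
by (8) and (T1), since $\mathbb E_x\nabla h_\circ=\beta_\circ$. Equations (9) and (11) finish the proof. ∎

### A.3 The Gaussian limit

Put $h_0(x)=\theta^\top x$ and $\Sigma_{kl}=\mathbb E_x[h_kh_l]$. We first show that these entries concentrate.

The vector $\mathbb E_x[u(x)h_{l,\circ}(x)]$, formed with the features of learner $k$, is $O_*(d^{-1/2})$. By (10) and (6), its inner product with $w_k-w_{k,\circ}$ is $O_*(d^{-1})$. Also $\mathbb E_x(h_k-h_{k,\circ})^2=O_*(d^{-1})$. Thus removing a sample changes $\Sigma_{kl}$ by $O_*(d^{-1})$. By the Efron–Stein inequality, its expected variance given the feature matrices is $O(d^{-1})$.

When $F$ varies,
$$\|\mathrm dh\|_{L^2(x)}\le\|\Omega\|^{1/2}\|\mathrm dw\|+C\|w\|\,\|\mathrm dF\|_F/\sqrt{pd}=O_*(d^{-1/2})\|\mathrm dF\|_F.$$
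Together with (T1), this gives $\operatorname{Var}\Sigma_{kl}=O(d^{-1})$.

Choose a subsequence along which $\mathbb E\Sigma$ converges. By (8) and (T2), every linear combination of the test scores has a Gaussian limit; if its variance tends to zero this is immediate. This proves the first assertion of the theorem.

Pass to a further subsequence along which $(T_k,V_k)_{k\le K}$ converges in law, and use the same letters for the limit. These variables do not involve the first sample, and the limiting conditional law of its leave-one-out scores is deterministic. Hence, in the joint limit, $(T_k,V_k)_k$ is independent of $(\nu,\varepsilon,\mu)$. Define
$$f_k(y,z)=\mathbb E_{T_k,V_k}\big[T_k\,\psi_k(y,z;V_k)\big]. \tag{12}$$
This function has the stated regularity and monotonicity.

The expectations below converge along this subsequence. Indeed, the integrands have bounded moments of all orders and are continuous in every variable except $(\nu,\varepsilon)$. The law of that pair does not depend on $d$, so measurability in it suffices, by Lusin's theorem.

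### A.4 The three relations

*Proof of (3).* The law of $F$ is rotation invariant. Therefore rotating all inputs, with labels fixed, rotates $\mathbb E_F\beta$ in the same way. Take $\theta$ as the first basis vector and differentiate a rotation in the plane $(1,j)$:
$$\mathbb E_F\beta_1=\sum_i\Big(\nu_i\frac\partial{\partial x_{ij}}-x_{ij}\frac\partial{\partial x_{i1}}\Big)\mathbb E_F\beta_j.$$
Sum over $j\ge2$, take expectations and apply Lemma 5. This gives
$$(d-1)\,\mathbb E\beta_1=n\big(\mathbb E[\nu T\psi-m_\circ T\psi']+o(1)\big),$$
whose limit is (3).

*Proof of (4).* Let $G(y,z)=\sum_kc_kf_k(y,z_k)$, and now let $\beta=\mathbb E_x[x\sum_kc_kh_k(x)]$. Let $G_i$ be $G$ evaluated at $y_i$ and at the leave-one-out scores of $x_i$. By (7), $\|\nabla_XG_i\|_F=O_*(1)$. Set
$$\xi=\Pi\sum_i(G_ix_i-\nabla_{x_i}G_i).$$
The vectors $\Pi x_i$ are standard Gaussian in $\theta^\perp$ and independent of the labels. Integration by parts and Lemma 5 give
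$$\mathbb E[\xi^\top\beta]=\sum_i\mathbb E\Big[G_i\operatorname{tr}\Big(\Pi\frac{\partial\beta}{\partial x_i}\Big)\Big]=n\big(\mathbb EG^2+o(1)\big).$$
Applying (T3) to each coordinate of $\xi$ gives
$$\mathbb E\|\xi\|^2\le(d-1)\sum_i\mathbb EG_i^2+\sum_i\mathbb E\|\nabla_XG_i\|_F^2=nd\big(\mathbb EG^2+o(1)\big).$$
By Cauchy–Schwarz, $\liminf\mathbb E\|\Pi\beta\|^2\ge\delta\,\mathbb EG^2$. By Bessel's inequality, $\limsup\mathbb E\|\Pi\beta\|^2\le c^\top Qc-(c^\top m)^2$. This proves (4).

*Proof of (5).* Let $\bar T,\bar V$ be defined as $T,V$ but with $H$ in place of $H_\circ$. By (11), they differ from $T,V$ by $O_*(d^{-1/4})$. Put
$$\hat v=\frac1d\sum_i\frac{\Lambda_{ii}}{1+\bar V\Lambda_{ii}}\in[0,C],\qquad M_t=(\lambda I+td\,\Omega)^{-1}J^\top J=O_*(d^{-1}).$$
By (12), $\mathbb E[\hat v\bar T]\to-\delta\,\mathbb Ef'$. For fixed $t\geq0$, (11) and (T1) give
$$u_i^\top M_tH^{-1}u_i=\frac{\operatorname{tr}(\Omega M_tH^{-1})}{1+\bar V\Lambda_{ii}}+O_*(d^{-5/4}).$$
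Expanding $H$ in the identity $\operatorname{tr}M_t=\operatorname{tr}(M_tH^{-1}H)$, we obtain
$$\operatorname{tr}M_t=\operatorname{tr}\big((\lambda I+\hat vd\,\Omega)M_tH^{-1}\big)+O_*(d^{-1/4}).$$
Both traces are $O_*(1)$-Lipschitz in $t$. Their difference therefore tends to zero in $L^1$ uniformly over $t\in[0,C]$, with the supremum inside the expectation. Taking $t=\hat v$ gives $\bar T=\operatorname{tr}M_{\hat v}+o(1)$.

Since $J$ has $d$ rows and $J^\top J\preceq\Omega$,
$$\hat v\operatorname{tr}M_{\hat v}\le\big\|\hat vd\,J(\lambda I+\hat vd\,\Omega)^{-1}J^\top\big\|\le\frac{\hat vd\|\Omega\|}{\lambda+\hat vd\|\Omega\|}.$$
The right side is at most one, and is bounded away from one with probability tending to one. This proves (5). ∎

## Appendix B. Proof of the main theorems

### B.1 Two lemmas on the cone

We repeatedly use the projection property
$$\langle S_q,f\rangle\le\langle P_q,f\rangle\quad\text{for }f\in\mathcal C_q,\qquad\langle S_q,P_q\rangle=\|P_q\|^2. \tag{13}$$

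**Lemma 6.** *Let $(\nu,\omega,\mu)$ be a centred Gaussian triple such that $\mathbb E\omega^2=q\in(0,1)$ and $\nu-\omega$ is independent of $(\omega,\mu)$. Let $m=\mathbb E[\nu\mu]$, and let $f(y,\mu)$ be square integrable and uniformly Lipschitz in $\mu$. Then*
$$\bar f(y,\omega):=\mathbb E[f\mid\nu,y,\omega]=\mathbb E_\xi f(y,m\omega/q+\xi),\qquad\xi\sim\mathcal N(0,\mathbb E\mu^2-m^2/q).$$
*Moreover, $\mathbb E[\nu\bar f]=\mathbb E[\nu f]$ and $\langle S_q,\bar f\rangle=\mathcal D(f)$. In particular, $\bar f\in\mathcal C_q$ if $f$ is non-increasing, $m>0$ and $\mathbb E[\nu f]\ge0$.*

*Proof.* The variable $\xi=\mu-m\omega/q$ is uncorrelated with $\omega$ and with $\nu-\omega$, so it is independent of $(\nu,y,\omega)$. This gives the first two identities.

Next write $\omega=q\nu+\zeta$, where $\zeta\sim\mathcal N(0,q(1-q))$ is independent of $(\nu,y)$. Integration by parts in $\zeta$ gives
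$$\langle S_q,\bar f\rangle=\frac{\mathbb E[(\nu-\omega)\bar f]}{1-q}=\mathbb E[\nu\bar f]-q\,\mathbb E\bar f'=\mathbb E[\nu f]-m\,\mathbb Ef'.\qquad∎$$

The function $\chi(y)=\operatorname{sign}\mathbb E[\nu\mid y]$ belongs to every $\mathcal C_q$, and $\langle S_q,\chi\rangle=\mathbb E[\nu\chi]>0$. Thus $\Psi_{\rm cvx}$ is bounded below by a positive constant, and $q_{\rm cvx}>0$.

**Lemma 7.** *The function $P_q$ is $(1-q)^{-1}$-Lipschitz in $\omega$, and $\Psi_{\rm cvx}$ is non-decreasing. If $q_{\rm cvx}<1$, then $\Psi_{\rm cvx}(q_{\rm cvx})\le q_{\rm cvx}/(1-q_{\rm cvx})$.*

*Proof.* Let $\hat\nu=\mathbb E[\nu\mid y,\omega]$. It is continuous and non-decreasing in $\omega$, because for fixed $y$ the conditional laws of $\nu$ form an exponential family with natural parameter $\omega/(1-q)$.

The function $\chi$ satisfies the constraint $\mathbb E[\nu f]\ge0$ strictly, so this constraint has a Lagrange multiplier $\gamma\ge0$. Hence, for almost every $y$, $P_q$ is the projection of $g=S_q+\gamma\hat\nu$ onto the non-increasing functions of $\omega$. The difference quotients of $g$ are at least $-(1-q)^{-1}$.

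By (T5), $P_q$ is continuous, equals $g$ on a closed set, and is constant on each complementary interval. Any non-zero decrease of $P_q$ over an interval is therefore a decrease of $g$ over a subinterval. This proves the Lipschitz bound.

For $q<q'$, apply Lemma 6 at level $q'$, with $f=P_q$ and with $\mu$ the variable $\omega$ of level $q$. It gives $\bar f\in\mathcal C_{q'}$ with $\|\bar f\|\le\|P_q\|$ and $\langle S_{q'},\bar f\rangle=\|P_q\|^2$. By (13), $\|P_q\|\le\|P_{q'}\|$. The last claim follows by letting $q'\downarrow q_{\rm cvx}$ in (2). ∎

### B.2 Proof of Theorem 1(a)

Let $\omega=\sum_kc_k\mu_k$ be the projection of $\nu$ onto the cone of combinations with all $c_k\ge0$. Then
$$\mathbb E[(\nu-\omega)\mu_k]\le0,\quad\text{with equality if }c_k>0. \tag{14}$$
Put $q=\mathbb E\omega^2=\mathbb E[\nu\omega]>0$ and $G=\sum_kc_kf_k$. By (4), $\delta\,\mathbb EG^2\le q(1-q)$. Theorem 4 also gives $\mathbb E[\nu G]>0$, so $G\neq0$ and $q<1$.

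By (14), Lemma 6 applies to every member with $c_k>0$. Therefore $\bar G=\sum_kc_k\bar f_k$ belongs to $\mathcal C_q$. By (3) and Jensen's inequality,
$$\delta\langle S_q,\bar G\rangle=q,\qquad\delta\|\bar G\|^2\le q(1-q).$$
Now (13) and Cauchy–Schwarz give
$$\frac q{1-q}\le\Psi_{\rm cvx}(q). \tag{15}$$

To obtain the strict inequality used in (2), retrain on the first $n'=\lfloor\delta'd\rfloor$ samples, with $\delta'<\delta$. At the new minimiser, the gradient of (1) is $O_*(\sqrt{n-n'})$. Each score therefore changes by $O_*(\sqrt{\delta-\delta'})$ in $L^2(x)$.

Along a further subsequence, and for $\delta'$ close to $\delta$, the new ensemble is thus good, and its cone projection has variance $q'\ge q-o(1)$ as $\delta'\uparrow\delta$. Applying (15) to it gives
$$\frac{q'}{1-q'}\le\frac{\delta'}\delta\Psi_{\rm cvx}(q')<\Psi_{\rm cvx}(q').$$
Hence $q'\le q_{\rm cvx}$, and so $q\le q_{\rm cvx}$.

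It remains to treat the aggregation rule. Let $\rho=\nu-\omega$. By (14), $\mu=\mu^\perp-\gamma\rho$, where the vector $\gamma$ has non-negative entries and $(\omega,\mu^\perp)$ is independent of $\rho$. Given $(\omega,\mu^\perp)$, the variable $\hat f(\mu)$ is non-increasing in $\rho$. By Chebyshev's association inequality, its conditional covariance with any non-decreasing function of $\rho$ is at most zero.

We may assume $\hat f(\mu)\in L^2$. Then $\mathbb E[\rho\hat f]\le0$, and
$$\mathbb E(\nu-\hat f)^2=\mathbb E\rho^2+\mathbb E(\omega-\hat f)^2-2\mathbb E[\rho\hat f]\ge1-q.$$
If $\hat f$ takes values in $\{\pm1\}$, the same inequality gives
$$\mathbb E[\hat f\operatorname{sign}\nu]\le\mathbb E\big|\mathbb E[\operatorname{sign}\nu\mid\omega]\big|=1-\frac2\pi\arccos\sqrt q.\qquad∎$$

### B.3 Proof of Theorem 1(b)

It suffices to treat $q$ such that $s=q/(1-q)<\Psi_{\rm cvx}(q)$. Use the variable $z=\omega/(1-q)$. It can be realised as $z=s\nu+W_s$, where $W$ is a Brownian motion independent of $(\nu,y)$. By Lemma 7, $P_q$ is $1$-Lipschitz in $z$.

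Let $f=\kappa(P_q^L+\epsilon\chi)$, where $P_q^L$ is $P_q$ clipped to $[-L,L]$ and $\kappa$ is chosen so that $\delta\mathcal D(f)=s$. As $\epsilon\to0$ and $L\to\infty$, we have $\kappa\to s/\Psi_{\rm cvx}(q)<1$ and $\delta\mathbb Ef^2\to s^2/\Psi_{\rm cvx}(q)<s$. Taking $\epsilon>0$ small and then $L$ large, we obtain a bounded $f$ with
$$-1<-\kappa\le f'\le0,\qquad\delta\mathcal D(f)=s,\qquad\delta\mathbb Ef^2<s,\qquad\mathbb E[\nu f]>0.$$
Set $\lambda=1+\delta\mathbb Ef'=\delta\mathbb E[\nu f]/s>0$.

For $c\in[0,s]$, let $f_c(y,z)=\mathbb Ef(y,z+W_{s-c})$. The process $f_c(y,s\nu+W_c)$ is a martingale in $c$. Hence
$$\Upsilon(c)=\delta\,\mathbb Ef_c(y,s\nu+W_c)^2$$
is continuous and non-decreasing, with $\Upsilon(s)<s$. The sequence $c_0=0$, $c_{t+1}=\Upsilon(c_t)$ therefore increases to a limit $c<s$.

Define a loss by
$$\ell'\big(y,z+f_c(y,z)\big)=-f_c(y,z).$$
The map $z\mapsto z+f_c(y,z)$ is increasing and bi-Lipschitz, and $f_c''$ is bounded because $c<s$. Thus $\ell''=-f_c'/(1+f_c')$ is non-negative, bounded and Lipschitz, so $\ell$ is admissible.

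Run the iteration (T6) with $m_0=s$ and $g_t=f_{c_t}$. By induction and the martingale property,
$$m_t=s,\qquad C_{tt'}=c_{\min(t,t')},\qquad o_t=\lambda-1.$$
For $t\ge1$, both $\|w^{t+1}-w^t\|^2/d$ and $\|a^t-a^{t-1}\|^2/d$ converge to $c_{t+1}-c_t$. Also $\|f_{c_t}-f_c\|_\infty\le\sqrt{c-c_t}$.

Write $\approx$ for equality up to a vector whose norm divided by $\sqrt d$ vanishes as $d\to\infty$ and then $t\to\infty$. We have
$$Aw^t=z^t+a^{t-1}\approx z^t+f_c(y,z^t),$$
so $\ell'(y,Aw^t)\approx-a^t$. The gradient of (1) at $w^t$ consequently satisfies
$$\lambda w^t+A^\top\ell'(y,Aw^t)\approx\lambda w^t-A^\top a^t=w^t-w^{t+1}\approx0.$$
By strong convexity, $\hat w\approx w^t$. The learner therefore has $m=s$ and $Q=s^2+c$, and $m^2/Q>s/(1+s)=q$. ∎

### B.4 Proof of Theorem 2

Write $q=q_{\rm cvx}$, $S=S_q$ and $P=P_q$. Let $\mu$ be the limiting score of the good learner $-h$, rescaled so that $\mathbb E[\nu\mu]=\mathbb E\mu^2=m$. Fix a subsequence along which its variables $(T,V)$ converge in law. This fixes its function $f$ in (12).

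By Theorem 1, $m\le q$. Lemma 6 therefore defines a function $\bar f\in\mathcal C_q$, with $\delta\langle S,\bar f\rangle=m$. We claim that
$$\Gamma:=\delta\langle P-S,\bar f\rangle>0.$$
Since $m\ne0$, the variable $T$ is not almost surely zero. As $\inf\ell''>0$, it follows that $\sup\bar f'<0$. Also $\mathbb E[\nu\bar f]>0$. Hence $\bar f\pm\epsilon g\in\mathcal C_q$ for every bounded $g$ that is uniformly Lipschitz in $\omega$, once $\epsilon$ is small.

If $\Gamma=0$, then (13) forces $\langle P-S,g\rangle=0$ for all such $g$. They are dense, so $S=P\in\mathcal C_q$, contrary to the hypothesis. This proves the claim. By Lemma 7 and (4), it also gives
$$m<\delta\langle P,\bar f\rangle\le\sqrt{\frac q{1-q}}\,\sqrt{m(1-m)},\qquad\text{so that }m<q.$$

By Theorem 1, there are linear learners with limiting scores $\mu_j$ such that $\mathbb E[\nu\mu_j]=\mathbb E\mu_j^2=q_j\to q$. For each $j$, take a joint limit with $\mu$. We show that
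$$\operatorname{Var}(\nu\mid\mu_j,\mu)<1-q\quad\text{for all large }j. \tag{16}$$

Suppose this fails for infinitely many $j$. For each of them, add an independent noisy Gaussian observation of $\nu$, if necessary, so that the conditional variance becomes exactly $1-q$. Let $\omega$ be the resulting conditional mean. Lemma 6 applies to both learners. It gives a function $\bar f_j\in\mathcal C_q$ and the same function $\bar f$ as above.

Let $N$ be the covariance matrix of $(\mu_j,\mu)$ given $\nu$, minus $\delta$ times the Gram matrix of $(\bar f_j,\bar f)$. By (4) and Jensen's inequality, $N\succeq0$. Using (3), (13) and Lemma 7,
$$N_{11}+\delta\|\bar f_j-(1-q)P\|^2\le q_j(1-q_j)-2(1-q)q_j+q(1-q)\longrightarrow0.$$
Thus $\bar f_j\to(1-q)P$ and $N_{11}\to0$. Since $N_{22}$ is bounded, $N_{12}\to0$ as well. Therefore
$$\mathbb E[\mu_j\mu]\to qm+(1-q)(m+\Gamma),\qquad\text{that is,}\qquad\mathbb E[(\nu-\mu_j)\mu]\to-(1-q)\Gamma.$$
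Regressing $\nu-\mu_j$ on $\mu$ now gives
$$\limsup_j\operatorname{Var}(\nu\mid\mu_j,\mu)\le1-q-(1-q)^2\Gamma^2/m,$$
a contradiction. This proves (16).

Take $j$ large enough that (16) holds and $q_j>m$. Write $\mathbb E[\nu\mid\mu_j,\mu]=c_1\mu_j+c_2\mu$ and $r=\mathbb E[\mu_j\mu]$. The two scores are not collinear, by (16), and $r\le\sqrt{q_jm}<q_j$. Hence
$$c_1=\frac{m(q_j-r)}{q_jm-r^2}>0.$$
Theorem 1(a) then forces $c_2<0$. The optimal combination thus has positive weights on the linear learner and on $h$. Rescaling the linear learner makes the two weights equal. ∎

### B.5 Proof of Theorem 3: lower bounds

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. For a Lipschitz $G(y,\mu)$, put $G_\pm=G(\pm1,\mu)$ and $g_\pm(t)=\mathbb E[G_\pm\mid\nu=t]$. Since $\mathbb P(y\mid\nu)=(1+by\operatorname{sign}\nu)/2\geq\eta$,
$$\mathcal D(G)=-\sum_{y=\pm1}\int(g_y\varphi)'(t)\,\frac{1+by\operatorname{sign}t}2\,dt=b\varphi(0)\big(g_+(0)-g_-(0)\big),$$
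and $\mathbb EG^2\ge\eta(\mathbb EG_+^2+\mathbb EG_-^2)$. Consequently,
$$g_\pm(0)^2\le B\,\mathbb EG_\pm^2\quad\Longrightarrow\quad\delta\,\mathcal D(G)^2\le\tfrac12Bs_1\,\mathbb EG^2. \tag{17}$$

If $g_\pm$ is monotone, then $|g_\pm|\ge|g_\pm(0)|$ on a half-line, so we may take $B=2$. This has two consequences.

First, taking $G=P_q$ gives $\Psi_{\rm cvx}\le s_1$. Theorem 1 then yields $\epsilon_{\rm good}\ge\mathcal E(s_1)$.

Second, taking $G=f_k$ and using (3) and (4) shows that every learner, good or not, satisfies
$$m_k^2\le s_1(Q_{kk}-m_k^2). \tag{18}$$
Each member thus locates the decision boundary only to precision $s_1^{-1/2}$. The next lemma shows that sums of functions of $K$ such scores cannot concentrate much closer to the boundary.

**Lemma 8.** *Suppose that the Gaussian vector $(\nu,\mu)$ satisfies (18). For any Lipschitz functions $R_1,\dots,R_K$, the sum $R=\sum_kR_k(\mu_k)$ satisfies*
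$$\mathbb E[R\mid\nu=0]^2\le9K\sqrt{1+s_1}\ \mathbb ER^2.$$

*Proof.* Scores of zero variance contribute only constants, so we may assume there are none. Write $\nu=e^\top Z$ and $\mu_k=\sqrt{Q_{kk}}\,v_k^\top Z$, with $Z$ standard Gaussian and $e,v_k$ unit vectors.

Expand in the orthonormal Hermite polynomials $\mathsf H_j$, writing $R_k(\mu_k)=\sum_jr_{kj}\mathsf H_j(v_k^\top Z)$, and put $\mathsf T_j=\sum_kr_{kj}v_k^{\otimes j}$. Mehler's formula gives
$$\mathbb ER^2=\sum_j\|\mathsf T_j\|^2,\qquad\mathbb E[R\mid\nu=0]=\sum_j\mathsf H_j(0)\langle\mathsf T_j,e^{\otimes j}\rangle.$$
The second series converges absolutely because $|e^\top v_k|<1$.

By (18), there are vectors $t_k\perp e$ with $t_k^\top v_k=e^\top v_k$ and $\|t_k\|^2\le s_1$. For $j\ge K$, the symmetrised tensor
$$\mathsf P_j=\operatorname{Sym}\big[(e-t_1)\otimes\dots\otimes(e-t_K)\otimes e^{\otimes(j-K)}\big]$$
is orthogonal to every $v_k^{\otimes j}$. Hence
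$$|\langle\mathsf T_j,e^{\otimes j}\rangle|\le\|\mathsf T_j\|\,\|\mathsf P_j-e^{\otimes j}\|.$$

Expand the product defining $\mathsf P_j$. A term with $r$ factors $t_k$ is an average of $\binom jr$ mutually orthogonal tensors, one for each set of positions, each of norm at most $s_1^{r/2}$. There are $\binom Kr$ such terms, and terms with different $r$ are orthogonal. Therefore
$$\|\mathsf P_j-e^{\otimes j}\|^2\le\sum_{r=1}^K\binom Kr^2\frac{s_1^r}{\binom jr}\le\sum_{r=1}^K\binom Kr\Big(\frac{Ks_1}j\Big)^r\le\exp\Big(\frac{K^2s_1}j\Big)-1.$$
With $L=K^2(1+s_1)$, this is at most $2L/j$ for $j>L$. For $j\le L$ we use $|\langle\mathsf T_j,e^{\otimes j}\rangle|\le\|\mathsf T_j\|$.

Finally, $\mathsf H_j(0)^2\le(1+j)^{-1/2}$. Cauchy–Schwarz gives
$$\mathbb E[R\mid\nu=0]^2\le\Big(\sum_{j\le L}(1+j)^{-1/2}+2L\sum_{j>L}j^{-3/2}\Big)\mathbb ER^2\le6\sqrt{2L}\ \mathbb ER^2.\qquad∎$$

Now consider any ensemble of size $K$. Let $\omega=\mathbb E[\nu\mid\mu]=c^\top\mu$, $q=\mathbb E\omega^2$ and $G=\sum_kc_kf_k$. Lemma 8 allows $B=9K\sqrt{1+s_1}$ in (17). By (3) and (4),
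$$q^2=\delta^2\mathcal D(G)^2\le\tfrac12Bs_1\,q(1-q),\qquad\text{so}\qquad\frac q{1-q}\le5K(1+s_1)^{3/2}.$$
The best classifier based on $\mu$ is $\operatorname{sign}\omega$. This proves the lower bound on $\epsilon_K$.

### B.6 Proof of Theorem 3: upper bounds

Here $S_q=\partial_\omega\log\big(\eta+b\Phi(y\omega/\sqrt{1-q})\big)$, which is bounded together with its derivatives. Put $s=q/(1-q)$, $Z\sim\mathcal N(0,s)$ and $\pi_Z=\eta+b\Phi(Z)$. Then
$$\Psi(q)=\delta(1+s)\,\mathbb E\frac{b^2\varphi(Z)^2}{\pi_Z(1-\pi_Z)}\ge s_0\frac{1+s}{\sqrt{1+2s}}>s_0\sqrt{s/2}. \tag{19}$$
Thus $\Psi(q)>s$ whenever $s\le s_0^2/2$, which proves the claim about Bayes-AMP.

Run (T6) with $m_0=0$ and $g_0(y,z)=y$. Then $w^1=A^\top y$ is the linear learner with loss $-yz$ and $\lambda=1$. It has $m_1=\delta b\sqrt{2/\pi}$ and $C_{11}=\delta$, so its signal-to-noise ratio is $s_0$. This gives $\epsilon_{\rm good}\le\mathcal E(s_0)$.

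Next take $q=s_0/(1+s_0)$ and $g_1(y,z)=S_q(y,qz/m_1)$. By Lemma 6, $m_2=C_{22}=\Psi(q)$. By (19), the vector
$$w^2=A^\top g(y,Aw^1)-o_1w^1,\qquad g(y,z):=g_1(y,z-y),$$
has signal-to-noise ratio larger than $s_0^{3/2}/\sqrt2$.

It remains to approximate $w^2$ by two learners. For $\alpha>0$ and $\tau\in\{0,\alpha^2\}$, let $\hat w_\tau$ be the linear learner with $\lambda=1$ and
$$\ell_\tau'(y,z)=\alpha z-y-\tau g(y,z).$$
Both losses are convex when $\alpha$ is small. Their stationarity conditions read
$$(I+\alpha A^\top A)\hat w_\tau=A^\top y+\tau A^\top g(y,A\hat w_\tau).$$
With probability tending to one, $\|A\|$ is bounded by a constant. On that event $\hat w_\tau=w^1+O(\alpha\sqrt d)$, and
$$\frac{\hat w_{\alpha^2}-\hat w_0}{\alpha^2}=(I+\alpha A^\top A)^{-1}A^\top g(y,A\hat w_{\alpha^2})=A^\top g(y,Aw^1)+O(\alpha\sqrt d).$$
Hence
$$\alpha^{-2}\hat w_{\alpha^2}-(\alpha^{-2}+o_1)\hat w_0=w^2+O(\alpha\sqrt d).$$
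For small fixed $\alpha$, the left side is the sum of one good and one bad learner, and its limiting signal-to-noise ratio exceeds $s_0^{3/2}/\sqrt2$. Since $\epsilon_K\le\epsilon_2$, the proof is complete. ∎

## Appendix C. Toolbox

In (T1)–(T3), $x$ is a standard Gaussian vector of any dimension. The functions have the indicated derivatives, all of polynomial growth.

**(T1)** (Pisier, 1986.) For $t\geq1$, $\|G-\mathbb EG\|_{L^t}\le C_t\big\|\,\|\nabla G\|\,\big\|_{L^t}$.

**(T2)** (Chatterjee, 2009.) If $G$ has variance $\sigma^2>0$, its total variation distance from $\mathcal N(\mathbb EG,\sigma^2)$ is at most
$$2\sqrt5\,\sigma^{-2}\big(\mathbb E\|\nabla G\|^4\big)^{1/4}\big(\mathbb E\|\nabla^2G\|^4\big)^{1/4}.$$

**(T3)** (Bellec and Zhang, 2021.) For a vector field $G$,
$$\mathbb E(x^\top G-\operatorname{div}G)^2\le\mathbb E\|G\|^2+\mathbb E\|\nabla G\|_F^2.$$

**(T4)** (Vershynin, 2018.) An $n\times p$ matrix with independent, centred, $\sigma$-sub-Gaussian rows has operator norm $O_*(\sigma(\sqrt n+\sqrt p))$. A centred $\sigma$-Lipschitz image of a standard Gaussian vector is $C\sigma$-sub-Gaussian.

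**(T5)** (Robertson, Wright and Dykstra, 1988; see also Feng et al., 2024.) Let a law on $\mathbb R$ have a positive density and distribution function $\mathsf F$. The $L^2$ projection of $g$ onto the non-increasing functions is $\hat G'\circ\mathsf F$, where $\hat G$ is the least concave majorant of $G(t)=\int_0^tg\circ\mathsf F^{-1}$. If $g$ is continuous, then $\hat G$ is $C^1$ on $(0,1)$, satisfies $\hat G'=G'$ on the contact set, and is affine on each complementary interval.

**(T6) State evolution.** Let $A=X/\sqrt d$. Let $g_t(y,z)$ be measurable and $C^1$ in $z$, with $g_t$ and $g_t'$ bounded. Starting from $w^0=m_0\sqrt d\,\theta$ and $a^{-1}=0$, define
$$z^t=Aw^t-a^{t-1},\qquad a^t=g_t(y,z^t),\qquad w^{t+1}=A^\top a^t-o_tw^t.$$
Let $Z_t=m_t\nu+\zeta_t$, where $\zeta$ is centred Gaussian with covariance $C$, independent of $(\nu,y)$, and $C_{0t}=0$. With $g_t$ evaluated at $(y,Z_t)$, set
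$$o_t=\delta\,\mathbb Eg_t',\qquad m_{t+1}=\delta\,\mathcal D(g_t),\qquad C_{t+1,t'+1}=\delta\,\mathbb E[g_tg_{t'}].$$
Then, in probability,
$$\frac{\theta^\top w^t}{\sqrt d}\to m_t,\qquad\frac{\langle w^t,w^{t'}\rangle}d\to m_tm_{t'}+C_{tt'},\qquad\frac{\langle a^t,a^{t'}\rangle}d\to C_{t+1,t'+1}.$$

This is the usual AMP state evolution. For merely measurable channels, it follows from Yang (2020, Theorem 2.10 and its rectangular version in Appendix F), after rotating $\sqrt d\,\theta$ to $(1,\dots,1)$. That theorem gives deterministic limits for any finite sequence of multiplications by $A$ or $A^\top$ and polynomially bounded coordinatewise maps. It therefore also covers finitely many steps of gradient descent on (1). Gradient descent converges at a dimension-free rate when $\|A\|$ is bounded, so an ensemble of linear learners has exactly one limit.
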